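# Robust Causal Domain Adaptation with Continuous Variables and Several Mutable Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

When some mechanisms of a causal model may change between domains, a cautious predictor prepares for the domain in which prediction is hardest. Van Ommen (2019) characterized that domain by a vector of multipliers, for a graph with three finite variables of which one is mutable. We extend the characterization to any number of variables, each discrete or continuous, observed or latent, and stable or mutable, provided that each mutable mechanism sees the inputs and outputs of the earlier ones. The stable mechanisms only need measurable densities. We also construct a minimax decision rule, so that every worst-case domain is part of a Nash equilibrium. Both results hold unless the causal order contains one particular pattern of at most four variables. This criterion is exact: for every order containing the pattern, there is a model in which both results fail.

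**Keywords:** domain adaptation, causal graph, minimax decision making, robust Bayes, generalized entropy, measurable selection

## 1. Introduction

A predictor is often used in a domain other than the one that supplied its training data. A causal model can describe what the two domains share: the *stable* variables keep their mechanisms, while the mechanisms of the *mutable* variables may be replaced [20]. Without data from the target domain, it is natural to let an adversary choose the replacements.

Suppose, for example, that a patient has a hidden condition. A hospital chooses a dose of a drug, records the response, and chooses a second dose. We want to infer the condition from this record. Physiology is the same everywhere, but dosing policies are not. Which policies make diagnosis hardest, and how should we diagnose if we do not know the policies?

Van Ommen [21, Theorem 1] answered the first question for a hidden variable $X$, one mutable treatment $Y$ and a symptom $Z$, all with finite ranges. For a finite and continuous generalized entropy, a worst-case distribution exists and is characterized by multipliers $\lambda^*_x$. The theorem builds on work on robust probability updating [22]. The paper leaves open the extension to several mutable variables, latent confounders and mutable targets, as well as the existence of a Nash equilibrium.

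We address these questions without assuming finite ranges. The answer then depends on where the continuous variables stand in the causal order. If the hidden variables are discrete, multipliers and a minimax rule exist for any number of observed, real-valued doses. They also exist for continuous hidden variables and one real-valued dose. With a continuous hidden condition and two real-valued doses separated by a response, they can fail to exist. Theorems 1 and 2 locate this boundary exactly.

Several lines of work are close to ours. Liu et al. [16] and Kühne et al. [14] give conditions under which prediction from a stable set of features is worst-case optimal. Grünwald and Dawid [11] and Farnia and Tse [7] relate maximum entropy to minimax decisions under regularity conditions on the loss and the set of distributions. On infinite spaces, multipliers are known for Bayesian persuasion with Lipschitz objectives [6] and for weak transport with semicontinuous costs [2]. Duality and existence theorems are also known for adversarial classification with semicontinuous perturbation costs [8, 9, 10]. In these last three problems a single kernel is chosen. Here adversarial and stable kernels alternate, and no continuity in the variables is assumed.

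Our proof uses Choquet's capacitability argument in the way Kellerer [13] used it for transport, together with the convex combination lemma of Delbaen and Schachermayer [5]. The difficulty is to carry a Borel multiplier from one stage to the next when the domains have no common dominating measure. In related problems, this lack of domination has been handled by an additional set-theoretic axiom [18] or by finitely additive measures [15]. We use neither. Our counterexample combines a Baire category argument in the spirit of Blackwell [4] with the second moment method for percolation on trees [17].

## 2. Problem Definition

The variables $V_1,\dots,V_n$ are listed in causal order and take values in standard Borel spaces $\mathcal V_i$, with product $\mathcal V$. The *type* of a variable consists of three attributes.

- It is *discrete* if $\mathcal V_i$ is countable, and *continuous* otherwise.
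- It is *observed* or *latent* for the decision maker.
- It is *stable* or *mutable*.

We write $O$ for the observed variables and $O_{\le i}$ for those among $V_{\le i}=(V_1,\dots,V_i)$. The last mutable variable is $V_\ell$. We abbreviate $\int f\,dP$ to $P(f)$, with $0\cdot\infty=0$.

Each stable variable has a known mechanism with a Borel density,
$$K_i(dv_i\mid v_{<i})=k_i(v_i\mid v_{<i})\,\rho_i(dv_i).\tag{1}$$
Here $\rho_i$ is a probability measure; any $\sigma$-finite reference measure can be rescaled to one. For every discrete variable, stable or not, we take $\rho_i$ to have full support. For each mutable variable, the adversary chooses an arbitrary Borel kernel from $\mathcal V_{<i}$ to $\mathcal V_i$, which need not have a density. The resulting joint distributions form the set $\mathcal P$.

More generally, let $\mathcal P_i$ be the set of distributions on $\mathcal V$ under which every stable $V_j$ with $j>i$ has conditional law $K_j$ given $V_{<j}$. Thus $\mathcal P=\mathcal P_0\subseteq\mathcal P_1\subseteq\cdots$. An element of $\mathcal P_\ell$ is an arbitrary distribution of $V_{\le\ell}$, followed by the remaining stable mechanisms. We write $\mathcal P_i(o)$ for the elements of $\mathcal P_i$ under which $O_{\le i}=o$ almost surely.

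This setting includes every causal DAG whose stable mechanisms have densities and whose mutable variables $Y_1,\dots,Y_r$ have *perfect recall*:
$$\mathrm{pa}(Y_j)\cup\{Y_j\}\subseteq\mathrm{pa}(Y_{j+1}).$$
With one mutable variable, this is no restriction on the graph. To obtain our form, list the parents of $Y_1$, then $Y_1$, then the remaining parents of $Y_2$, then $Y_2$, and so on, with all other variables last. Let $\kappa_i$ be the density of the stable variables among $V_{\le i}$ under $\mathrm{do}(y_1,\dots,y_r)$. These variables are not descendants of any later mutable variable, so $\kappa_i$ depends only on $v_{\le i}$. The ratios $\kappa_i/\kappa_{i-1}$, set to 1 where the denominator is 0 or infinite, are densities as in (1) and generate the same set $\mathcal P$.

### 2.1. Loss Functions and Entropy

The action space $\mathcal A$ is compact metric. The loss $L:\mathcal V\times\mathcal A\to[0,\infty]$ is Borel, and lower semicontinuous in the action. It may depend on any of the variables, including mutable ones. Examples are Brier and logarithmic loss for a finite target, and squared error with $\mathcal A=[-\infty,\infty]$.

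A *rule* $\delta$ is a Borel kernel from values of $O$ to $\mathcal A$, and $R(P,\delta)$ is its expected loss under $P$. Following [11], the generalized entropy of a distribution $\nu$ is $H_L(\nu)=\min_a\nu(L(\cdot,a))$. The adversary's objective and its optimal value are
$$F(P)=\mathbf E_P\,H_L\big(P(\cdot\mid O)\big)=\min_\delta R(P,\delta),\qquad F^*=\sup_{P\in\mathcal P}F(P).\tag{2}$$

## 3. Results

In [21], the multiplier is a function of $X$, so its expectation is the same in every domain. We keep this property. A function $\lambda:\mathcal V_{<\ell}\to[0,\infty]$ is *invariant* if it is the last term of a sequence of Borel functions $\lambda_i:\mathcal V_{\le i}\to[0,\infty]$, $0\le i<\ell$, satisfying
$$\lambda_i=\lambda_{i-1}\quad(V_i\text{ mutable}),\qquad \int\lambda_i\,dK_i=\lambda_{i-1}\quad(V_i\text{ stable}).\tag{3}$$
Then $P(\lambda)=\lambda_0$ for all $P\in\mathcal P$.

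An *obstruction* is a choice of indices $i_1\le i_2<i_3<i_4$ with the following types. Note that $i_1=i_2$ is allowed.

| $V_{i_1}$ | $V_{i_2}$ | $V_{i_3}$ | $V_{i_4}$ |
|---|---|---|---|
| latent, continuous | mutable, continuous | stable | mutable, continuous, observed |

**Theorem 1 (Characterization, minimax rule and existence)** *Suppose that there is no obstruction and that $F^*<\infty$.*

*(a) A distribution $P^*\in\mathcal P$ maximizes $F$ if and only if there is an invariant function $\lambda^*$ with the following two properties.*

*(i) For $P^*$-almost every value $o$ of $O_{\le\ell}$,*
$$F\big(P^*(\cdot\mid o)\big)=\mathbf E_{P^*}[\lambda^*\mid o].\tag{4}$$

*(ii) For every value $o$ of $O_{\le\ell}$ and every $P'\in\mathcal P_\ell(o)$,*
$$F(P')\le\mathbf E_{P'}[\lambda^*].\tag{5}$$

*Whether or not a maximizer exists, some invariant $\lambda^*$ with expectation $F^*$ satisfies (ii).*

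*(b) There is a rule $\delta^*$ with $\sup_{P\in\mathcal P}R(P,\delta^*)=F^*$. It forms a Nash equilibrium with every maximizer.*

*(c) A maximizer exists under the following further conditions. The mutable variables have compact metric ranges. For fixed values of the stable variables, the $k_i$ and $L$ are continuous in their remaining arguments. Finally, either $L$ is bounded, or it depends on $v$ through one finite variable and $H_L$ is finite and continuous on that variable's simplex.*

**Theorem 2 (The criterion is exact)** *For every sequence of types containing an obstruction, there are ranges, stable mechanisms and a loss with values in $[0,1]$ such that:*

- *$F$ attains its maximum, and $F^*=1/3$;*
- *no maximizer has an invariant function satisfying (i) and (ii);*
- *every rule has worst-case expected loss at least $1/2$.*

The proofs are in Appendices A and B.

Geometrically, (5) says that one linear function lies above the concave function $F$ on every set $\mathcal P_\ell(o)$. Equation (4) says that it touches $F$ at the conditional distributions the adversary uses. The earlier mutable variables enter only through the linear equations (3).

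There is no obstruction in any of the following cases:

- at most one mutable variable is continuous;
- all latent variables are discrete;
- all observed mutable variables are discrete.

If there is only one mutable variable, part (a) even holds without the densities in (1); see the remark after Lemma 5.

To recover [21, Theorem 1], take $(V_1,V_2,V_3)=(X,Y,Z)$ with finite ranges. Replace the action space by the closure of the loss vectors in $[0,\infty]^{\mathcal X}$. This leaves $H_L$ unchanged and makes the loss continuous on a compact action space. Every nonnegative function of $X$ is invariant, (4) and (5) become the two conditions of that theorem, and part (c) gives existence. Our $\lambda^*(x)$ is finite whenever $P(x)>0$. At outcomes of probability zero an infinite value can be necessary, since Shannon entropy has infinite slope at the boundary. For Brier and logarithmic loss, part (b) supplies the equilibrium, and convexity lets us replace each randomized action by its mean.

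We illustrate the theorem with a continuous version of that three-variable problem. The severity $X$ is uniform on $[-8,8]$, and the dose $Y\in[-8,8]$ is mutable. If $|X-Y|>5$, an alarm $Z=1$ prompts an exact measurement and there is no loss. Otherwise we estimate $X$ under squared error. Put
$$\lambda^*(x)=\begin{cases}(|x|+1)^2&|x|\le4,\\25&4\le|x|\le6,\\(|x|-1)^2&6\le|x|\le8.\end{cases}$$
Let $\delta^*$ clip $y$ to $[-1,1]$. Its loss never exceeds $\lambda^*(x)$, which proves (ii).

The adversary chooses doses as follows. If $4\le|x|\le6$, the dose is $x-5\,\mathrm{sign}(x)$. For $1<s<5$, the two severities $s-1$ and $-\sqrt{50-s^2}-1$ both receive their midpoint as dose. Their distance is at most 10, and their posterior weights have ratio $\sqrt{50-s^2}:s$, so the posterior mean is $-1$. The remaining severities are treated by symmetry.

Under this policy, $\delta^*$ is the posterior mean and its loss equals $\lambda^*(X)$ almost surely. Hence (i) holds, and $F^*=\mathbf E\lambda^*(X)=41/2$. Almost every posterior has just two atoms and is singular with respect to the prior. This is why multipliers must be defined at every point, and not only almost everywhere.

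## 4. Conclusion

We have determined the sequences of variable types for which worst-case domains are always characterized by multipliers. They are the same sequences for which a rule always attains the maximum conditional entropy as its worst-case loss.

Some questions remain. Theorem 2 lets a mutable mechanism depend on all earlier variables, so a sparser graph may behave well despite an obstruction. We make no claim about graphs without perfect recall, where $\mathcal P$ need not be convex. Losses that are unbounded below, such as the logarithmic score for densities, are also outside our assumptions.

## Appendix A. Proof of Theorem 1

Every standard Borel space admits a compact metric topology generating its Borel sets, and all uncountable ones are isomorphic [12, Theorem 15.6]. We use four further standard facts.

**(S1)** A Borel subset of a product has a universally measurable selector on its projection. If its sections are compact, the projection is Borel and the selector can be taken Borel [12, Theorems 18.1 and 28.8].

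**(S2)** Conditional distributions can be chosen jointly Borel in the measure and the conditioning value. Call $u$ *upper semianalytic* if all sets $\{u>c\}$ are analytic. Suprema over a coordinate and integration against Borel kernels preserve this property, and bounded suprema have universally measurable $\varepsilon$-optimal selectors [3, Propositions 7.27, 7.47, 7.48 and 7.50].

**(S3)** Let $S,T$ be compact metric spaces. The probability measures on $S\times T$ with a fixed first marginal form a weakly compact set. On this set, $d\mapsto d(h)$ is lower semicontinuous whenever $h\ge0$ is Borel and lower semicontinuous in its second argument [1].

**(S4)** Consider a real function on a product of two convex sets, one of them compact. If it is affine in each argument, lower semicontinuous in the minimized argument and upper semicontinuous in the maximized one, then infimum and supremum commute [19].

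By Fatou's lemma, $\nu(L(\cdot,a))$ is lower semicontinuous in $a$. By (S1), $H_L$ is therefore Borel and has a Borel minimizing action. With (S2), this justifies the equality in (2) and shows that $F$ is Borel.

Write $F_M$ for the objective with loss $L\wedge M$. Increasing limits of lower semicontinuous functions commute with minima over compact sets, so $H_{L\wedge M}\uparrow H_L$ and $F_M\uparrow F$. We extend $F$ and $F_M$ to finite measures as minima over rules. This gives
$$F_M\Big(\int P_w\,\tau(dw)\Big)\ge\int F_M(P_w)\,\tau(dw),\qquad F_M(P)\le F_M(P+Q)\le F_M(P)+M\,Q(1).\tag{6}$$
Conditioning in two steps gives, for $F$ and likewise for $F_M$,
$$F(P)=\mathbf E_P\,F\big(P(\cdot\mid O_{\le i})\big).\tag{7}$$

The set $\mathcal P_i$ is defined by countably many linear equations, so it is Borel and closed under mixtures. Up to normalization, it is also closed under reweighting by functions of $V_{\le i}$. Consequently, conditioning on a function of $V_{\le i}$ almost surely preserves membership.

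Call a Borel function $\lambda:\mathcal V_{\le i}\to[0,\infty]$ *valid at level $i$* if $F(P)\le P(\lambda)$ for all $P\in\mathcal P_i$. By (7), it suffices to check this on each $\mathcal P_i(o)$. If $\lambda$ is valid for $F_M$, then so is $\lambda\wedge M$, since
$$F_M(P)\le F_M(\mathbf 1_{\lambda\le M}P)+M\,P(\lambda>M)\le P(\lambda\wedge M).\tag{8}$$

The constant $F^*$ is valid at level 0. We will move it forward through the causal order and then convert it into a rule. The first lemma is a parametrized version of [5, Lemma A1.1].

**Lemma 3** *Let $\mathcal O,\mathcal X$ be standard Borel, let $\mu$ be a probability measure on $\mathcal X$, and let $f_n:\mathcal O\times\mathcal X\to[0,\infty]$ be Borel. There are Borel functions $g_k$ such that, for every $o$, each $g_k(o,\cdot)$ is a finite convex combination of the $f_n(o,\cdot)$ with $n\ge k$, and $g_k(o,\cdot)$ converges $\mu$-almost everywhere in $[0,\infty]$.*

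**Proof.** Let $a_n(o)$ be the infimum of $\mu(e^{-g})$ over rational convex combinations $g$ of $f_n(o,\cdot),f_{n+1}(o,\cdot),\dots$. These Borel functions increase to a limit $a(o)\le1$. Let $n_k(o)$ be the least $n\ge k$ with $a_n(o)\ge a(o)-4^{-k}$. In a fixed enumeration of the rational combinations, let $g_k(o,\cdot)$ be the first that uses only indices at least $n_k(o)$ and has $\mu(e^{-g_k})\le a(o)+4^{-k}$. These choices are Borel. Since $n_{k+1}\ge n_k$,
$$\big\|e^{-g_k/2}-e^{-g_{k+1}/2}\big\|_{L^2(\mu)}^2=\mu(e^{-g_k})+\mu(e^{-g_{k+1}})-2\mu\big(e^{-(g_k+g_{k+1})/2}\big)\le4^{1-k}.$$
The norms are summable, which gives convergence almost everywhere. ∎

The next lemma solves a Borel family of linear inequalities. Only the measures that bound the unknown from above have to be dominated.

**Lemma 4** *Let $\mathcal O,\mathcal X,\mu$ be as above and let $M<\infty$. For each $w$ in a standard Borel space $\mathcal W$, suppose we are given $o_w\in\mathcal O$, $c_w\in[-M,M]$, and subprobability measures $\nu_w^+\ll\mu$ and $\nu_w^-$ on $\mathcal X$, all Borel in $w$. For Borel $f:\mathcal X\to[0,M]$, put*
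$$e_w(f)=c_w+\nu_w^+(f)-\nu_w^-(f).$$
*Assume that for every probability measure $\tau$ on $\mathcal W$ under which $o_w$ is constant, some such $f$ has $\int e_w(f)\,\tau(dw)\le0$. Then there is a Borel $\lambda:\mathcal O\times\mathcal X\to[0,M]$ with $e_w(\lambda(o_w,\cdot))\le0$ for every $w$.*

**Proof.** Give $\mathcal O$ and $\mathcal X$ compact metric topologies, and give measures the weak topology. The graph of $w\mapsto(o_w,c_w,\nu_w^+,\nu_w^-)$ is Borel, and hence a continuous image of $\mathbf N^{\mathbf N}$. So we may assume that $\mathcal W=\mathbf N^{\mathbf N}$ and that these data are continuous in $w$.

Call $S\subseteq\mathcal W$ *$\varepsilon$-solvable* if some Borel $\lambda$ with values in $[0,M]$ has $e_w(\lambda(o_w,\cdot))\le\varepsilon$ on $S$. We claim:

$(*)$ If $S_n\uparrow S$, each $S_n$ is $\varepsilon_n$-solvable, and $\varepsilon_n\to\varepsilon$, then $S$ is $\varepsilon$-solvable.

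Apply Lemma 3 to the witnesses and put $\lambda=\limsup g_k$. Fix $w\in S$ and suppress the argument $o_w$. We have $\limsup e_w(g_k)\le\varepsilon$. Bounded convergence gives $\nu_w^+(g_k)\to\nu_w^+(\lambda)$, because $\nu^+_w\ll\mu$. The reverse Fatou lemma gives $\nu_w^-(\lambda)\ge\limsup\nu_w^-(g_k)$. This proves $(*)$.

By $(*)$, it suffices to show that $\mathcal W$ is $\varepsilon$-solvable for every $\varepsilon>0$. Suppose it is not. Using $(*)$ again, choose $b_1,b_2,\dots$ successively so that none of the sets
$$S_k=\{w:w_1\le b_1,\dots,w_k\le b_k\}$$
is $\varepsilon$-solvable. Their intersection $C$ is compact, and every open neighbourhood of $C$ contains some $S_k$. We obtain a contradiction by finding an $\varepsilon$-solvable neighbourhood.

Fix $o$ for which $C_o=\{w\in C:o_w=o\}$ is nonempty. Let $f$ range over the continuous functions into $[0,M]$. They approximate the Borel ones in $L^1$ of any finite measure. The hypothesis and (S4) therefore give
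$$\inf_f\max_{w\in C_o}e_w(f)=\max_{\tau\text{ on }C_o}\inf_f\int e_w(f)\,\tau(dw)\le0.$$
Choose a continuous $f_o$ with $e_w(f_o)<\varepsilon$ on $C_o$. The compact set $\{o_w:w\in C,\ e_w(f_o)\ge\varepsilon\}$ misses $o$, so it misses a closed neighbourhood of $o$.

The interiors of finitely many such neighbourhoods $N_1,\dots,N_r$, with functions $f_1,\dots,f_r$, cover $\{o_w:w\in C\}$. Put $\lambda(o,\cdot)=f_s$ for the first $s$ with $o\in N_s$, and 0 if there is none. This function shows that
$$\Big\{w:o_w\in\bigcup_s\operatorname{int}N_s\Big\}\setminus\bigcup_s\big\{w:o_w\in N_s,\ e_w(f_s)\ge\varepsilon\big\}$$
is $\varepsilon$-solvable. This set is open and contains $C$. ∎

**Lemma 5 (Moving a multiplier forward)** *Let $i<j$. Suppose that the latent variables among $V_{\le i}$ and the mutable variables among $V_{i+1},\dots,V_j$ are discrete. If $\lambda$ is valid at level $i$, there is a $\lambda'$ valid at level $j$ with $Q(\lambda')\le Q(\lambda)$ for all $Q\in\mathcal P_i$.*

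**Proof.** Write $v_{\le j}=(o,x)$, where $o$ is the value of $O_{\le i}$. Each coordinate of $x$ is discrete, or is stable with index above $i$. So for every $Q\in\mathcal P_i(o)$, the law $Q_x$ of $x$ is absolutely continuous with respect to the product $\mu$ of the corresponding reference measures.

Fix $M$. We apply Lemma 4 to two Borel families of constraints on $f=\lambda'_M(o,\cdot)$:
$$\begin{aligned}P(f)&\ge F_M(P)&&\text{for }P\in\mathcal P_j\text{ with }O_{\le i}=o\text{ a.s.},\\Q(f)&\le Q(\lambda\wedge M)&&\text{for }Q\in\mathcal P_i(o).\end{aligned}\tag{9}$$

To check its hypothesis, fix $o$ and a distribution $\tau$ over these constraints. Integrating each family against $\tau$ gives finite measures $P$ and $Q$, which are nonnegative multiples of members of that family. By (6),
$$\int e_w(f)\,d\tau\le F_M(P)-P(f)+Q(f)-Q(\lambda\wedge M).\tag{10}$$
Let $g$ and $h$ be the $[0,1]$-valued densities of $P_x\wedge Q_x$ with respect to $P_x$ and $Q_x$. Take $f=M$ on a positive set of the Hahn decomposition of $P_x-Q_x$, and $f=0$ elsewhere. Then $P(f)-Q(f)=M\,P(1-g)$.

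The measure $\widetilde Q=gP+(1-h)Q$ follows the stable mechanisms after index $j$, and it agrees with $Q$ on $V_{\le j}$. It is therefore a multiple of an element of $\mathcal P_i$. By (6) and (8),
$$F_M(P)-M\,P(1-g)\le F_M(gP)\le F_M(\widetilde Q)\le\widetilde Q(\lambda\wedge M)=Q(\lambda\wedge M).$$
Thus (10) is at most 0, and Lemma 4 gives a Borel solution $\lambda'_M$ of (9).

Apply Lemma 3 to $\lambda'_1,\lambda'_2,\dots$ and put $\lambda'=\limsup g_k$. The weights in $g_k$ depend only on $o$. By (7) and (9), $g_k$ is thus valid at level $j$ for $F_N$ whenever $k\ge N$. By (8), so is $g_k\wedge N$. The reverse Fatou lemma gives $P(\lambda')\ge F_N(P)$ for all $P\in\mathcal P_j$, and letting $N\to\infty$ shows that $\lambda'$ is valid.

For $Q\in\mathcal P_i(o)$, the sequence $g_k$ converges $Q$-almost surely. Fatou's lemma and (9) give $Q(\lambda')\le Q(\lambda)$. Conditioning on $O_{\le i}$ extends this to all of $\mathcal P_i$. ∎

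*Remark.* The densities were used only to obtain $Q_x\ll\mu$. If $V_\ell$ is the only mutable variable, we can take $i=0$, $j=\ell-1$ and $\lambda=F^*$, with $\mu$ the law of $V_{<\ell}$. This gives an invariant function with expectation $F^*$ satisfying (ii), for arbitrary Borel mechanisms. Step 3 below then proves part (a).

**Lemma 6 (From a multiplier to a rule)** *Suppose that every observed mutable variable after index $i$ is discrete. If $\lambda$ is valid at level $i$, there is a rule $\delta$ with $R(P,\delta)\le P(\lambda)$ for all $P\in\mathcal P_i$.*

**Proof.** Write the observation as $(o,z)$, where $o$ is the value of $O_{\le i}$ and $z\in\mathcal Z$ collects the later observations. Under $P\in\mathcal P_i$, each coordinate of $z$ has a conditional density given all earlier variables. It therefore has one given the earlier coordinates of $z$. Hence $P_z\ll\mu$, where $\mu$ is the product of their reference measures.

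Give $\mathcal Z$ a compact metric topology. Let $D$ be the compact convex set of distributions on $\mathcal Z\times\mathcal A$ with first marginal $\mu$. For $P\in\mathcal P_i(o)$ and $d\in D$, put
$$r(P,d)=\iint L(v,a)\,d(da\mid z)\,P(dv).$$
By (S2), this is jointly Borel. It equals the integral against $d$ of
$$\frac{dP_z}{d\mu}(z)\int L(v,a)\,P(dv\mid z),$$
so it is affine in $d$, and lower semicontinuous by (S3). The sets $B_P=\{d:r(P,d)\le P(\lambda)\}$ are thus compact and convex.

For fixed $o$, these sets have a common point. By compactness and monotone convergence, it suffices to prove this for the loss $L\wedge M$ and for finitely many $P_s\in\mathcal P_i(o)$ with $P_s(\lambda)<\infty$. Writing $r_M$ for the truncated risk and $P_\alpha$ for a mixture of the $P_s$, (S4) gives
$$\min_d\max_s\big(r_M(P_s,d)-P_s(\lambda)\big)=\max_\alpha\big(F_M(P_\alpha)-P_\alpha(\lambda)\big)\le0.$$

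It remains to choose a common point as a Borel function of $o$. Embed $D$ affinely and homeomorphically in $[0,1]^{\mathbf N}$ by integrating a separating sequence of continuous functions. Consider all triples $(P,\psi,c)$, where $P$ lies in some $\mathcal P_i(o)$, $\psi$ is a finitely supported rational linear form, $c$ is rational, and $\psi<c$ on $B_P$. They form a Borel set by (S1). By strict separation, the corresponding inequalities $\psi\le c$ define $B_P$.

After rescaling, these inequalities have the form required in Lemma 4, with $\mathcal X=\mathbf N$, a reference measure of full support and $M=1$. The common point verifies the hypothesis of that lemma. We obtain a Borel map $o\mapsto d_o\in\bigcap_{P\in\mathcal P_i(o)}B_P$. The rule $\delta(da\mid o,z)=d_o(da\mid z)$ satisfies the desired bound on each $\mathcal P_i(o)$, and hence on $\mathcal P_i$. ∎

**Proof of Theorem 1.**

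*Step 1: the minimax rule.* Let $s$ be the last index of an observed continuous mutable variable. Let $r$ be the last stable index before $s$, and let $q$ be the last index of a continuous mutable variable before $r$. An index that does not exist is set to 0. Since there is no obstruction, all latent variables among $V_{\le q}$ are discrete.

Start with the constant $F^*$ at level 0. A valid function stays valid across a mutable index $i$, because $\mathcal P_i=\mathcal P_{i-1}$. We advance to level $q$ one index at a time, using Lemma 5 at each stable index. The mutable variables between $q$ and $r$ are discrete, so one more use of Lemma 5 takes us to level $r$. All indices in $(r,s]$ are mutable.

We now have a function valid at level $s$ whose expectation is at most $F^*$ throughout $\mathcal P$. Lemma 6 gives a rule with $R(P,\delta^*)\le F^*$ on $\mathcal P$. Since $R(P,\delta^*)\ge F(P)$, its worst-case loss equals $F^*$. For any maximizer $P^*$, any $P\in\mathcal P$ and any rule $\delta$,
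$$R(P,\delta^*)\le F^*=F(P^*)\le R(P^*,\delta).$$
This proves (b).

*Step 2: an invariant multiplier.* Put $u_n(v)=\int L(v,a)\,\delta^*(da\mid o)$. Define $u_{i-1}=\sup_{v_i}u_i$ at mutable indices and $u_{i-1}=\int u_i\,dK_i$ at stable indices. By (S2), these functions are upper semianalytic. Moreover, $u_0=\sup_PR(P,\delta^*)=F^*$. For bounded $u_n$, the first equality follows by using $\varepsilon$-optimal selectors as mechanisms. The general case follows by truncation, since both operations commute with increasing limits.

We construct Borel functions $\lambda_i\ge u_i$ satisfying (3), starting with $\lambda_0=F^*$. At a mutable index, put $\lambda_i=\lambda_{i-1}$. At a stable index, apply Lemma 4 with $o=v_{<i}$, $x=v_i$, $\mu=\rho_i$ and the constraints
$$f(x)\ge c\quad\text{whenever }0\le c<u_i(o,x)\wedge M,\qquad\int f\,dK_i(\cdot\mid o)\le\lambda_{i-1}(o)\wedge M.$$
The constraints form an analytic set, so they have a Borel parametrization. For fixed $o$, the universally measurable function $u_i(o,\cdot)\wedge M$ has a $[0,M]$-valued Borel majorant with the same integral. That majorant satisfies all constraints at $o$, so the lemma applies.

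Let $g$ be the lower limit of the resulting Borel solutions as $M\to\infty$ through the integers. Then $g\ge u_i$, and $\int g\,dK_i\le\lambda_{i-1}$ by Fatou's lemma. Put $\lambda_i=g+\lambda_{i-1}-\int g\,dK_i$ where $\lambda_{i-1}<\infty$, and $\lambda_i=\infty$ elsewhere.

The function $\lambda^*=\lambda_{\ell-1}$ is invariant with expectation $F^*$, and $\lambda^*\ge u_\ell$. For $P'\in\mathcal P_\ell$,
$$F(P')\le R(P',\delta^*)=P'(u_\ell)\le P'(\lambda^*),$$
which is (ii).

*Step 3: the characterization.* If $P^*$ is a maximizer, then $F(P^*)=P^*(\lambda^*)=F^*<\infty$. By (7), inequality (5) must be an equality at almost every $P^*(\cdot\mid o)$. This is (i).

Conversely, suppose an invariant $\lambda^*$ satisfies (i) and (ii). By (7), every $P\in\mathcal P$ satisfies
$$F(P)\le P(\lambda^*)=P^*(\lambda^*)=F(P^*).$$
This proves (a).

*Step 4: existence.* We use the change of measure known as static reduction [23]. Give the stable ranges compact metric topologies. Let $\widetilde{\mathcal P}$ be the set of domains obtained when each $K_i$ is replaced by $\rho_i$. It is defined by the equations
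$$\widetilde P\big(g(V_{<i})h(V_i)\big)=\widetilde P(g)\,\rho_i(h)$$
for stable $i$ and continuous $g,h$, so it is weakly compact. Its elements share the same marginal on the stable variables. With $k=\prod_i k_i$, the map $\widetilde P\mapsto k\widetilde P$ sends $\widetilde{\mathcal P}$ onto $\mathcal P$.

First let $L\le M$. Then $F(P)$ is the infimum of $R(P,\delta)$ over rules that mix finitely many actions with weights continuous in $o$. Indeed, we can approximate an optimal action function pointwise by finite-valued ones, and then approximate their weights in $L^1(P)$ by continuous weights.

For such a rule, $c_\delta(v)=\int L(v,a)\,\delta(da\mid o)$ is continuous in the mutable variables. By (S3),
$$R(k\widetilde P,\delta)=M-\widetilde P\big((M-c_\delta)k\big)$$
is upper semicontinuous in $\widetilde P$. So is the infimum $F(k\widetilde P)$, which therefore attains its maximum.

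In the other case of (c), Dini's theorem shows that $H_{L\wedge M}\to H_L$ uniformly on the simplex. Hence $F_M\to F$ uniformly, and upper semicontinuity passes to the limit. ∎

## Appendix B. Proof of Theorem 2

Let $\Omega=\{0,1\}^{\mathbf N}$. Let $\Theta$ be the Borel set of all $\theta=(t,\omega_1,\omega_2,\omega_3)\in\{0,1\}\times\Omega^3$ such that, for all sufficiently large $m$, exactly one of $\omega_1(m),\omega_2(m),\omega_3(m)$ differs from $t$. The decision maker will see one of the three sequences and must predict $t$. For functions $f_w:\Omega\to[0,1]$, put
$$\mathrm{err}(f_1,f_2,f_3;\theta)=\frac13\sum_{w=1}^3|f_w(\omega_w)-t|.$$

**Lemma 7**

*(a) For every distribution on $\Theta$, some Borel $f$ has $\mathrm{err}(f,f,f;\theta)=1/3$ almost surely.*

*(b) For all Borel $f_1,f_2,f_3$ and every $\varepsilon>0$, some $\theta$ has $\mathrm{err}(f_1,f_2,f_3;\theta)\ge1/2-\varepsilon$.*

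**Proof.** (a) Apply Lemma 3 to the coordinate functions on $\Omega$, with $\mu$ the average of the laws of the three sequences. For each $\theta$ and all large $k$, the function $g_k$ has error exactly $1/3$. Almost surely $g_k$ converges at all three sequences, so we can take $f=\limsup g_k$.

(b) By the Baire property, each $f_w$ is within $\varepsilon$ of a constant $c_w\in[0,1]$ on a set that is comeager in some cylinder. We may take the three cylinders to have the same length $N$. Choose $t$ with $\frac13\sum_w|c_w-t|\ge1/2$.

For a sequence $(\xi_m)_{m>N}$ in $\{1,2,3\}$, let $\omega_w$ lie in the $w$th cylinder and differ from $t$ at position $m>N$ exactly when $\xi_m=w$. Each map $\xi\mapsto\omega_w$ is continuous and open onto its cylinder, so it pulls comeager sets back to comeager sets. Some $\xi$ therefore satisfies $|f_w(\omega_w)-c_w|\le\varepsilon$ for all three $w$. ∎

The next lemma lets the adversary reach a bad $\theta$ through an observed choice. Let $U$ be a family of independent fair bits, indexed by the finite sequences of natural numbers. For $y\in\mathbf N^{\mathbf N}$, put
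$$\varphi(U,y)=(U_{y_1},U_{y_1y_2},U_{y_1y_2y_3},\dots)\in\Omega.$$

**Lemma 8** *For every universally measurable $g:\mathbf N^{\mathbf N}\to\Omega$, almost surely there is a $y$ with $\varphi(U,y)=g(y)$.*

**Proof.** Let $\mu$ be the uniform product measure on $\{1,\dots,b\}^{\mathbf N}$, where $b\ge3$. By Lusin's theorem, $g$ is continuous on a compact set $C$ with $\mu(C)\ge1-1/b$. Let $C_m(U)$ consist of the $y\in C$ for which $\varphi(U,y)$ and $g(y)$ agree in their first $m$ bits. These sets are compact and decreasing.

Put $N_m=2^m\mu(C_m(U))$, so that $\mathbf EN_m=\mu(C)$. If the longest common prefix of $y$ and $y'$ has length $j$, their membership in $C_m(U)$ constrains $2m-\min(j,m)$ distinct bits of $U$. Consequently,
$$\mathbf EN_m^2\le\sum_{j\ge0}2^jb^{-j}\Big(1-\frac1b\Big)=\frac{b-1}{b-2}.$$
By Cauchy–Schwarz, each of the decreasing events $\{N_m>0\}$ has probability at least $(1-1/b)^2(b-2)/(b-1)$. On their intersection, compactness gives a point in every $C_m(U)$. The bound tends to 1 as $b\to\infty$. ∎

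**Proof of Theorem 2.**

*The model.* Make every stable variable independent of its predecessors. Give $V_{i_3}$ at least three values, and choose its law so that some function $W$ of it is uniform on $\{1,2,3\}$. Let $V_{i_4}$ have range $\Omega$. Write $\Theta_0$ for the six elements of $\Theta$ whose three sequences are constant. We define $\theta$ from the variables before $V_{i_3}$ in one of two ways.

1. If $V_{i_1}$ is mutable or $V_{i_2}$ is latent, one of these two variables is latent, mutable and continuous. Give it range $\Theta$ and call it $\theta$.
2. Otherwise, $V_{i_1}$ is stable and $V_{i_2}$ is observed. Let $V_{i_1}=U$, and let $V_{i_2}=Y$ have range $\mathbf N^{\mathbf N}\cup\{*\}$. Identify the range of $\varphi$ with $\Theta$ by a Borel isomorphism and put $\theta=\varphi(U,Y)$. Here $\varphi(U,*)$ is a Borel function of $U$ that is uniform on $\Theta_0$.

With $\theta=(t,\omega_1,\omega_2,\omega_3)$ and $\mathcal A=[0,1]$, take
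$$L(v,a)=|a-t|\;\mathbf 1\{v_{i_4}=\omega_W\}.$$

*The maximum is $1/3$.* In every domain, $W$ is independent of $\theta$. By Lemma 7(a), some rule $a=f(V_{i_4})$ has expected loss at most $1/3$ in that domain.

For equality, let $\theta$ be uniform on $\Theta_0$, using $Y=*$ in the second case. Set $V_{i_4}=\omega_W$ and hold the other mutable variables constant. Then $t$ is a fair bit, and $V_{i_4}$ reports it correctly with probability $2/3$. The other observations are independent of this pair. So $F=1/3$ in this domain.

*Every rule has worst-case loss at least $1/2$.* Fix a rule and $\varepsilon>0$. The adversary again sets $V_{i_4}=\omega_W$ and holds all unused mutable variables constant.

In the second case, let $f_w(y,\omega)$ be the rule's mean action at $Y=y$ and $V_{i_4}=\omega$, averaged over the law of the observed stable variables given $W=w$. The loss is affine in the action, and $U$ is independent of the other stable variables. So a mechanism $Y=y(U)$ produces expected loss
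$$\mathbf E\;\mathrm{err}\big(f_1(Y,\cdot),f_2(Y,\cdot),f_3(Y,\cdot);\varphi(U,Y)\big).$$
Let $B$ be the Borel set of pairs $(y,\theta)$ at which this error is at least $1/2-\varepsilon$. Its sections are nonempty by Lemma 7(b), so (S1) gives a universally measurable selector $g$. By Lemma 8, for almost every $u$ there is a $y$ with $(y,\varphi(u,y))\in B$. Another use of (S1), followed by a change on a null set, gives a Borel mechanism $y(u)$ that achieves this almost surely. The expected loss is then at least $1/2-\varepsilon$.

In the first case, the mean actions $f_w(\omega)$ have no argument $y$, and the adversary plays the $\theta$ of Lemma 7(b) directly.

*There is no multiplier.* Suppose a maximizer had an invariant $\lambda^*$ satisfying (i) and (ii). Then $\lambda^*$ would be valid at level $\ell$, with expectation $1/3$ in every domain. Lemma 6 applies with $i=\ell$ regardless of obstructions. It would give a rule with worst-case loss at most $1/3$, a contradiction. ∎
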